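\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Qad}{\mathcal{Q}_{ad}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ub}{\overline{u}}
\newcommand{\qb}{\overline{q}}
\newcommand{\Qd}{Q^\dag}
\DeclareMathOperator{\divv}{div}

\begin{document}

\begin{center}
\bf A SHORT PROOF OF CONVERGENCE AND ERROR BOUNDS\\
FOR MATRIX COEFFICIENT IDENTIFICATION\\
WITH THE CONVEX ENERGY FUNCTIONAL
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.6cm}

{\small {\bf Abstract:} Hinze and Quyen reconstruct the diffusion matrix of an
elliptic Dirichlet problem, subject to known ellipticity bounds, from a noisy
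$H^1_0$-observation. They minimize a finite element energy functional with a
Tikhonov penalty, and their main theorem is an error bound under a source
condition. We obtain this bound, under the same hypotheses and with explicit
constants, by one substitution in an elementary comparison inequality. The same
inequality gives their two convergence theorems for the discrete minimizers: one
for mesh refinement at fixed regularization, and one for suitably coupled mesh
size, noise level and regularization parameter. Neither H-convergence nor its
discrete version is used.}

\section{Introduction}

Consider, on a bounded domain $\Omega\subset\mathbb{R}^d$ and for a given
$f\in L^2(\Omega)$, the boundary value problem
\begin{equation}\label{pde}
-\divv(Q\nabla u)=f \mbox{ in }\Omega,\qquad u=0\mbox{ on }\partial\Omega .
\end{equation}
The symmetric matrix field $Q$ is unknown, apart from positive lower and upper
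bounds on its eigenvalues. It is to be recovered from a function
$z^\delta\in H^1_0(\Omega)$ whose $H^1$-distance from the exact state $\ub$ is at
most $\delta$. Hinze and Quyen \cite{HQ} take as reconstruction the admissible
matrix $Q_h$ that minimizes
\[
\int_\Omega Q\nabla\big(\cU_h(Q)-\Pi_hz^\delta\big)\cdot
\nabla\big(\cU_h(Q)-\Pi_hz^\delta\big)+\rho\|Q\|^2_{L^2}.
\]
Here $\cU_h(Q)$ is the piecewise linear finite element solution of \eqref{pde} and
$\Pi_h$ is Cl\'ement's operator. Let $\Qd$ be the admissible matrix of least
$L^2$-norm with state $\ub$, and put $\gamma_h(v):=\|v-\Pi_hv\|_{H^1}$. The main
theorem of their paper, \cite[Theorem 5.1]{HQ}, assumes a source condition with
source element $w\in H^1_0(\Omega)$ and states that
\begin{equation}\label{HQrate}
\frac{\kappa}{4}\|\cU_h(Q_h)-\ub\|^2_{H^1}+\rho\|Q_h-\Qd\|^2_{L^2}
=\mathcal{O}\big(\delta^2+\sigma_h^2+\gamma_h^2(\ub)+\gamma_h^2(w)+\rho^2\big),
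\end{equation}
where $\kappa$ is the coercivity constant and
$\sigma_h:=\|\ub-\cU_h(\Qd)\|_{H^1}$. Without a source condition, $Q_h$ still
converges to $\Qd$ when $h$, $\rho$ and
$(\delta^2+\sigma_h^2+\gamma_h^2(\ub))/\rho$ tend to zero
\cite[Theorem 4.3]{HQ}.

In \cite{HQ} these two results have separate proofs. Existence of minimizers and
convergence rest on the H-convergence theory of Murat and Tartar \cite{MT} and on
its finite element version, due to Deckelnick and Hinze \cite{DH11}. For
\eqref{HQrate}, the exact state belonging to $Q_h$ is introduced, the source term is
split into three parts that are estimated separately, and one of these parts is
absorbed into the cost functional.

In the present paper both results come from one observation. Replacing the data in
the energy functional changes that functional only by an {\it affine} function of
$Q$. So does moving the centre of the penalty from $0$ to $\Qd$. If the data are
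shifted by $\rho\Pi_hw$, the two changes add up, to leading order, to the defect in
the source condition. The resulting inequality, Corollary \ref{cor}, holds for
{\it every} $w\in H^1_0(\Omega)$. Taking a source element for $w$ gives
\eqref{HQrate}, with no auxiliary state and no absorption step. Letting $w$ vary
gives convergence. Beyond the Lax--Milgram lemma and the basic properties of
$\Pi_h$, we need only elementary facts on convex sets in Hilbert spaces. No result
of \cite{HQ} is used.

The energy functional goes back to Kohn and Vogelius \cite{KV}. H\`ao and Quyen
\cite{HaoQ} used it to obtain rates for scalar coefficients without a smallness
condition, and Quyen \cite{Quyen} extended the method of \cite{HQ} to several
unknown parameters. The projected source condition for \eqref{pde} is taken from
Deckelnick and Hinze \cite{DH12}.

The ingredients of our argument are also known in other settings. Writing an energy
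as a maximum of affine functions of the coefficient is Dirichlet's principle, and it
underlies the saddle point treatment of free material optimization (see, for
example, \cite{Mach}). Shifting the data by a multiple of the source element is the
counterpart of completing the square in Tikhonov regularization with a fixed Hilbert
norm \cite{BO}. Leaving $w$ free is the idea behind approximate source conditions
\cite{Hofmann,BHK}. Proposition \ref{comp} is related to the duality gap estimate
for linear problems in \cite[Proposition 2.3]{CKW}. Our contribution is to show that
these devices suffice for the present nonlinear problem, in which the norm of the
misfit itself depends on the unknown.

The paper is arranged as follows. Section \ref{setting} fixes the setting and
contains the identity for a change of data. The comparison inequality is derived in
Section \ref{discr}. The convergence theorems are in Section \ref{conv}, and the
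main theorem is in Section \ref{rates}, which can be read directly after Section
\ref{discr}. Section \ref{algo} is a supplement on the gradient-projection algorithm
of \cite{HQ}, for admissible iterates and with a corrected range of step sizes.

\section{Problem setting and preliminaries}\label{setting}

\subsection{Notations}

We put $V:=H^1_0(\Omega)$ and write $\|\cdot\|_1$ for the $H^1(\Omega)$-norm. The
space $\mathcal{S}_d$ of symmetric $d\times d$-matrices carries the product
$M\cdot N:=\operatorname{trace}(MN)$, and
$\xi\otimes\eta:=\frac12(\xi\eta^T+\eta\xi^T)$. The inner product and norm of
$L^2(\Omega;\mathcal{S}_d)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Given
$0<\underline{q}\le\qb$, let $\mathcal{K}\subset\mathcal{S}_d$ be the closed convex
set of matrices with spectrum in $[\underline{q},\qb]$, let $P_{\mathcal{K}}$ be the
projection onto it, and let
\[
\Qad:=\{Q\in L^2(\Omega;\mathcal{S}_d)~|~Q(x)\in\mathcal{K}\mbox{ a.e.\ in }\Omega\}.
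\]
For $H\in L^\infty(\Omega;\mathcal{S}_d)$ and $v,w\in V$ we set
\[
a_H(v,w):=\int_\Omega H\nabla v\cdot\nabla w
=\int_\Omega H\cdot(\nabla v\otimes\nabla w),\qquad a_H[v]:=a_H(v,v).
\]
If $Q\in\Qad$, and $H$ is an element of $\Qad$ or a difference of two such elements,
then
\begin{equation}\label{bounds}
\kappa\|v\|_1^2\le a_Q[v]\qquad\mbox{and}\qquad
|a_H(v,w)|\le\qb\,\|v\|_1\|w\|_1 .
\end{equation}
The constant $\kappa\in(0,\qb]$ comes from Poincar\'e's inequality and depends only
on $\underline{q}$ and $\Omega$.

Being bounded, closed and convex in $L^2$, the set $\Qad$ is weakly sequentially
compact. Since it is bounded in $L^\infty$ and $L^2$ is dense in $L^1$, we have for
fixed $v,w\in V$
\begin{equation}\label{weak}
Q_n\in\Qad,\quad Q_n\rightharpoonup Q\mbox{ in }L^2
\quad\Longrightarrow\quad a_{Q_n}(v,w)\to a_Q(v,w).
\end{equation}

\subsection{Direct and inverse problems}

To treat the continuous and discrete problems together, let $W$ be any closed
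subspace of $V$. For $Q\in\Qad$ the Lax--Milgram lemma gives a unique
$\cU_W(Q)\in W$ with
\begin{equation}\label{state}
a_Q(\cU_W(Q),v)=\int_\Omega fv\qquad\mbox{for all }v\in W,
\end{equation}
and we write $\cU:=\cU_V$. If $\|H\|_{L^\infty}$ is small, $\cU_W(Q+H)$ is defined
as well, and subtracting the two equations yields
\begin{equation}\label{diff}
a_{Q+H}\big(\cU_W(Q+H)-\cU_W(Q),v\big)=-a_H(\cU_W(Q),v)\qquad\mbox{for all }v\in W.
\end{equation}
Hence $\|\cU_W(Q+H)-\cU_W(Q)\|_1=\mathcal{O}(\|H\|_{L^\infty})$. Replacing $a_{Q+H}$
by $a_Q$ in \eqref{diff} therefore causes an error of second order, so that the
Fr\'echet derivative of $\cU$ is given by
\begin{equation}\label{deriv}
a_Q(\cU'(Q)H,v)=-a_H(\cU(Q),v)\qquad\mbox{for all }v\in V.
\end{equation}
We need \eqref{deriv} only because one of the source conditions is phrased in terms
of $\cU'$.

The exact state $\ub$ is assumed to lie in $\cU(\Qad)$. The solutions of the inverse
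problem form the set
\[
\mathcal{I}:=\Big\{Q\in\Qad~\Big|~a_Q(\ub,v)=\int_\Omega fv
\mbox{ for all }v\in V\Big\},
\]
which is non-empty, convex and, by \eqref{weak}, closed. The {\it minimum norm
solution} $\Qd$ is the projection of $0$ onto $\mathcal{I}$. Thus
\begin{equation}\label{minnorm}
\langle\Qd,\Qd-Q\rangle\le0\qquad\mbox{for all }Q\in\mathcal{I}.
\end{equation}

\subsection{Tikhonov regularization}

For data $z\in W$ and $\rho>0$ we consider the problem
\begin{equation}\label{P}
\min_{Q\in\Qad}\Upsilon_{W,z}(Q),\qquad
\Upsilon_{W,z}(Q):=a_Q[\cU_W(Q)-z]+\rho\|Q\|^2 .
\end{equation}
The observation $z^\delta\in V$ always satisfies $\|z^\delta-\ub\|_1\le\delta$. The
continuous regularized problem is the case $W=V$, $z=z^\delta$, and its solution is
denoted by $Q^{\rho,\delta}$.

\subsection{Auxiliary results}

\begin{lemma}[Change of data]
For all $Q\in\Qad$ and $y,z\in W$,
\begin{equation}\label{shift}
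a_Q[\cU_W(Q)-z]=a_Q[\cU_W(Q)-y]+\Big\{a_Q[z]-a_Q[y]-2\int_\Omega f(z-y)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{state}, $a_Q[\cU_W(Q)-z]=a_Q[\cU_W(Q)]-2\int_\Omega fz+a_Q[z]$. Subtract
the same formula for $y$.
\end{proof}

\begin{lemma}
Problem \eqref{P} has exactly one solution.
\end{lemma}

\begin{proof}
The first term on the right of \eqref{shift} is non-negative and vanishes for
$y=\cU_W(Q)$. Hence $a_Q[\cU_W(Q)-z]$ is the maximum over $y\in W$ of the expression
in braces. This expression is affine in $Q$ and, by \eqref{weak}, weakly sequentially
continuous on $\Qad$. So $\Upsilon_{W,z}$ is strictly convex and weakly sequentially
lower semicontinuous on the convex, weakly sequentially compact set $\Qad$.
\end{proof}

\section{Discretization}\label{discr}

As in \cite{HQ}, let $V_h\subset V$ be the spaces of continuous piecewise linear
functions on a regular, quasi-uniform family of triangulations of
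$\overline{\Omega}$ with mesh size $h$. We use the following standard facts on
Cl\'ement's operator \cite{Clement} (see also \cite{SZ}). The map $\Pi_h:V\to V_h$
is linear, and there is a constant $c$ independent of $h$ such that for all $v\in V$
\begin{equation}\label{clement}
\|\Pi_hv\|_1\le c\|v\|_1\qquad\mbox{and}\qquad
\gamma_h(v):=\|v-\Pi_hv\|_1\to0\quad\mbox{as }h\to0 .
\end{equation}
We put $z_h:=\Pi_hz^\delta$, $\cU_h:=\cU_{V_h}$ and
$\Upsilon_h:=\Upsilon_{V_h,z_h}$. The minimizer of $\Upsilon_h$ over $\Qad$ is
$Q_h=Q_h^{\rho,\delta}$, and $u_h:=\cU_h(Q_h)$ is its discrete state.

\begin{proposition}[Comparison inequality]\label{comp}
Let $Q\in\Qad$ and $y\in V_h$, and put $E:=Q-Q_h$. Then
\begin{equation}\label{compeq}
\kappa\|u_h-y\|_1^2+\rho\|E\|^2
\le\qb\,\|\cU(Q)-y\|_1^2+2\rho\langle Q,E\rangle+a_E[z_h]-a_E[y].
\end{equation}
\end{proposition}

\begin{proof}
Apply \eqref{shift} to both sides of $\Upsilon_h(Q_h)\le\Upsilon_h(Q)$. The terms
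with $f$ cancel, and $\|Q\|^2-\|Q_h\|^2=2\langle Q,E\rangle-\|E\|^2$. We are left
with
\[
a_{Q_h}[u_h-y]+\rho\|E\|^2\le a_Q[\cU_h(Q)-y]+2\rho\langle Q,E\rangle+a_E[z_h]-a_E[y].
\]
By \eqref{state}, $\cU(Q)-\cU_h(Q)$ is $a_Q$-orthogonal to $V_h$, whence
$a_Q[\cU_h(Q)-y]\le a_Q[\cU(Q)-y]$. Now use \eqref{bounds}.
\end{proof}

\begin{corollary}\label{cor}
Let $w\in V$ be arbitrary. With $E:=\Qd-Q_h$ and
$\varepsilon:=c\delta+\gamma_h(\ub)+c\rho\|w\|_1$,
\begin{equation}\label{master}
\frac{\kappa}{2}\|u_h-\ub\|_1^2+\rho\|E\|^2
\le4\qb\,\varepsilon^2+2\qb\,\|\ub\|_1\,\rho\gamma_h(w)
+2\rho\big(\langle\Qd,E\rangle-a_E(\ub,w)\big).
\end{equation}
\end{corollary}

\begin{proof}
Take $Q=\Qd$ and $y=z_h+\rho\Pi_hw$ in \eqref{compeq}. By \eqref{clement} we have
$\|z_h-\ub\|_1\le c\delta+\gamma_h(\ub)$ and $\|y-z_h\|_1\le c\rho\|w\|_1$, so any
two of $\ub$, $z_h$, $y$ are at distance at most $\varepsilon$. Therefore
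\begin{align*}
a_E[z_h]-a_E[y]&=-2\rho\,a_E(\ub,\Pi_hw)-a_E(y+z_h-2\ub,\,y-z_h)\\
&\le-2\rho\,a_E(\ub,w)+2\qb\,\|\ub\|_1\,\rho\gamma_h(w)+2\qb\,\varepsilon^2 .
\end{align*}
It remains to note that $\qb\,\|\ub-y\|_1^2\le\qb\,\varepsilon^2$ and
$\frac{\kappa}{2}\|u_h-\ub\|_1^2\le\kappa\|u_h-y\|_1^2+\qb\,\varepsilon^2$.
\end{proof}

\section{Convergence}\label{conv}

We first refine the mesh while keeping $\rho$ and $z^\delta$ fixed. The following
result is \cite[Theorem 4.1]{HQ}.

\begin{theorem}
For fixed $\rho>0$ and $z^\delta\in V$ we have
$\|Q_h^{\rho,\delta}-Q^{\rho,\delta}\|\to0$ as $h\to0$.
\end{theorem}

\begin{proof}
Whenever $Q,Q+H\in\Qad$, identity \eqref{shift} with $y=\cU_W(Q)$ gives
\begin{align}\label{expand}
\Upsilon_{W,z}(Q+H)-\Upsilon_{W,z}(Q)
&=2\rho\langle Q,H\rangle+a_H[z]-a_H[\cU_W(Q)]\notag\\
&\quad+\rho\|H\|^2+a_{Q+H}[\cU_W(Q+H)-\cU_W(Q)],
\end{align}
and the second line is $\mathcal{O}(\|H\|^2_{L^\infty})$ by \eqref{diff}. Now let
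$W=V$, $z=z^\delta$, $Q=Q^{\rho,\delta}$, $v=\cU(Q)$ and $E=Q-Q_h$. Taking $H=-tE$
with $t\downarrow0$, we infer from the minimality of $Q$ that
$2\rho\langle Q,E\rangle\le a_E[v]-a_E[z^\delta]$. Thus \eqref{compeq} with
$y=\Pi_hv$ yields
\begin{align*}
\rho\|E\|^2&\le\qb\,\gamma_h^2(v)+\big(a_E[v]-a_E[\Pi_hv]\big)
+\big(a_E[\Pi_hz^\delta]-a_E[z^\delta]\big)\\
&\le\qb\,\gamma_h^2(v)
+\qb\,(1+c)\big(\|v\|_1\gamma_h(v)+\|z^\delta\|_1\gamma_h(z^\delta)\big),
\end{align*}
which tends to zero by \eqref{clement}.
\end{proof}

The next result is \cite[Theorem 4.3]{HQ}, without its hypothesis on $\sigma_h$. The
condition $h_n\to0$ is tacit in that statement: it is required by the discrete
H-convergence lemma on which the proof there relies.

\begin{theorem}\label{thmconv}
Suppose that $\|z^{\delta_n}-\ub\|_1\le\delta_n$ and
\[
h_n\to0,\qquad\rho_n\to0,\qquad\frac{\delta_n^2}{\rho_n}\to0,\qquad
\frac{\gamma_{h_n}^2(\ub)}{\rho_n}\to0 .
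\]
Then $Q_n:=Q_{h_n}^{\rho_n,\delta_n}$ converges to $\Qd$ in
$L^2(\Omega;\mathcal{S}_d)$.
\end{theorem}

\begin{proof}
Let $\ell:=\limsup_n\|\Qd-Q_n\|$. Pass to a subsequence along which
$\|\Qd-Q_n\|\to\ell$ and $Q_n\rightharpoonup Q\in\Qad$. For fixed $w\in V$ the
numbers $\varepsilon_n$ of Corollary \ref{cor} satisfy $\varepsilon_n^2/\rho_n\to0$,
and $\gamma_{h_n}(w)\to0$. Dividing \eqref{master} by $\rho_n$ and using
\eqref{weak}, we get
\[
\ell^2\le2\langle\Qd,\Qd-Q\rangle-2a_{\Qd-Q}(\ub,w)\qquad\mbox{for all }w\in V.
\]
So the linear functional $a_{\Qd-Q}(\ub,\cdot)$ is bounded above on all of $V$, and
hence is zero. This means that $Q\in\mathcal{I}$, and \eqref{minnorm} gives $\ell=0$.
\end{proof}

\section{Convergence rates}\label{rates}

We now prove the main theorem. It covers the three source conditions considered in
\cite{HQ}: (S1) is the hypothesis of Theorem 5.1 there, (S2) is that of Lemma 5.2,
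and (S3) is condition (5.6).

\begin{theorem}\label{main}
Let $E:=\Qd-Q_h$, and assume that $w\in V$ satisfies one of the following conditions.
\begin{itemize}
\item[\rm(S1)] There is $w^*\in V^*$ with $\cU'(\Qd)^*w^*=\Qd$ and
$-\divv(\Qd\nabla w)=w^*$.
\item[\rm(S2)] $\Qd=P_{\mathcal{K}}(\nabla\ub\otimes\nabla w)$ a.e.\ in $\Omega$.
\item[\rm(S3)] $\langle\Qd,E\rangle\le|a_E(\ub,w)|$.
\end{itemize}
Then
\begin{align}\label{rate}
\frac{\kappa}{2}\|\cU_h(Q_h)-\ub\|_1^2+\rho\|Q_h-\Qd\|^2
&\le4\qb\,\big(c\delta+\gamma_h(\ub)+c\rho\|w\|_1\big)^2
+2\qb\,\|\ub\|_1\,\rho\gamma_h(w)\notag\\
&\le C\big(\delta^2+\gamma_h^2(\ub)+\gamma_h^2(w)+\rho^2\big),
\end{align}
where $C$ depends only on $\qb$, $c$, $\|\ub\|_1$ and $\|w\|_1$. In particular,
\eqref{HQrate} holds.
\end{theorem}

No smallness of $w$, $h$, $\delta$ or $\rho$ is required. If in addition
$\ub,w\in H^2(\Omega)$, the estimate $\gamma_h(v)\le Ch\|v\|_{H^2(\Omega)}$ of
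\cite{Clement} turns the bound into $\mathcal{O}(\delta^2+h^2+\rho^2)$.

\begin{proof}
Under (S3), replace $w$ by $-w$ if necessary, so that $a_E(\ub,w)\ge0$. This changes
neither $\|w\|_1$ nor $\gamma_h(w)$. The last term of \eqref{master} is then
non-positive, and \eqref{rate} follows.

Each of the other two conditions implies (S3). Under (S1), formula \eqref{deriv}
gives
\begin{equation}\label{S1}
\langle\Qd,E\rangle=w^*\big(\cU'(\Qd)E\big)=a_{\Qd}\big(\cU'(\Qd)E,w\big)=-a_E(\ub,w).
\end{equation}
Under (S2), since $Q_h(x)\in\mathcal{K}$, the variational inequality of the
projection gives $(\Qd-\nabla\ub\otimes\nabla w)\cdot E\le0$ a.e. Integrating, we
obtain $\langle\Qd,E\rangle\le a_E(\ub,w)$.
\end{proof}

{\bf Remark.} It matters that (S2) and (S3) are covered, because (S1) cannot hold
when $d\ge2$. Indeed, \eqref{S1} is valid with any bounded symmetric field in place
of $E$, so (S1) forces $\Qd=-\nabla\ub\otimes\nabla w$ a.e. Then
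$\Qd(x)\xi\cdot\xi=0$ for $\xi\perp\nabla\ub(x)$, which contradicts
$\underline{q}>0$. Condition (S2) has no such obstruction, and the first numerical
example of \cite{HQ} is built on it with $w=\ub$.

\section{Gradient-projection algorithm}\label{algo}

This section is not needed for the results above. Let $X$ be the set of elementwise
constant fields in $\Qad$, and let $P_X$ be the $L^2$-projection onto $X$. Averaging
$Q\in\Qad$ over each element leaves $a_Q$ unchanged on $V_h\times V_h$ and does not
increase $\|Q\|$. Hence $Q_h\in X$, by uniqueness. On the finite dimensional space of
elementwise constant symmetric fields, $\Upsilon_h$ is a rational function which is
smooth near $X$. By \eqref{expand} its gradient is
\[
G(Q)=2\rho Q+\nabla z_h\otimes\nabla z_h-\nabla\cU_h(Q)\otimes\nabla\cU_h(Q).
\]
Let $L>0$ be a Lipschitz constant of $G$ on $X$. Given $R_0\in X$ and a prior guess
$Q^*$, the iteration of \cite{HQ} reads
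\[
R_{m+1}=(1-\beta_m)R_m+\beta_mP_X\big(R_m-\tau_mG(R_m)\big)+\alpha_m(Q^*-R_m),
\qquad\alpha_m,\beta_m\in(0,1).
\]

Our statement is narrower than the printed form of \cite[Theorem 6.5]{HQ} in two
respects. First, we require explicitly that the iterates stay in $X$, where the
Lipschitz bound is available. This is automatic if $Q^*\in X$ and
$\alpha_m+\beta_m\le1$. Second, we read the step size bound $L/2$ given there as a
misprint for $2/L$. With $L/2$ the underlying \cite[Lemma 6.3]{HQ} fails: for the
function $2x^2$ on $\mathbb{R}$, with $L=4$, $\tau_m=3/2$, $\beta_m=1/2$ and prior
guess $0$, the iteration is $x_{m+1}=-(2+\alpha_m)x_m$.

\begin{theorem}
Assume that $R_m\in X$ for all $m$, that $\alpha_m\to0$ and $\inf_m\beta_m>0$, and
that $0<\liminf_m\tau_m\le\limsup_m\tau_m<2/L$. Then $\|R_m-Q_h\|\to0$. If such
iterates $(R^n_m)_m$ are formed for each $n$ in the situation of Theorem
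\ref{thmconv}, then $\lim_n\lim_m\|R_m^n-\Qd\|=0$.
\end{theorem}

\begin{proof}
We may assume $\underline{q}<\qb$, since otherwise $X$ is a point. In the interior of
the convex set $X$ the Hessian of $\Upsilon_h$ has spectrum in $[2\rho,L]$, the lower
bound coming from \eqref{expand}. Hence $Q\mapsto P_X(Q-\tau_mG(Q))$ is Lipschitz on
$X$ with constant $\max(|1-2\rho\tau_m|,|1-L\tau_m|)$, which for large $m$ is at most
some fixed $\theta<1$. This map fixes the minimizer $Q_h$. With
$\beta:=\inf_m\beta_m$, the bounded sequence $e_m:=\|R_m-Q_h\|$ thus satisfies
\[
e_{m+1}\le\big(1-(1-\theta)\beta\big)e_m+\alpha_m\|Q^*-R_m\|
\]
for large $m$. Taking upper limits gives $e_m\to0$. The second assertion now follows
from Theorem \ref{thmconv}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHK} M.\ Burger, T.\ Helin and H.\ Kekkonen, Large noise in variational
regularization, arXiv:1602.00520.

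\bibitem{BO} M.\ Burger and S.\ Osher, Convergence rates of convex variational
regularization, {\em Inverse Problems} 20(2004), 1411--1421.

\bibitem{CKW} C.\ Clason, B.\ Kaltenbacher and D.\ Wachsmuth, Functional error
estimators for the adaptive discretization of inverse problems, arXiv:1507.08077.

\bibitem{Clement} P.\ Cl\'ement, Approximation by finite element functions using
local regularization, {\em RAIRO Anal.\ Num\'er.} 9(1975), 77--84.

\bibitem{DH11} K.\ Deckelnick and M.\ Hinze, Identification of matrix parameters in
elliptic PDEs, {\em Control \& Cybernetics} 40(2011), 957--970.

\bibitem{DH12} K.\ Deckelnick and M.\ Hinze, Convergence and error analysis of a
numerical method for the identification of matrix parameters in elliptic PDEs,
{\em Inverse Problems} 28(2012), 115015.

\bibitem{HaoQ} D.\ N.\ H\`ao and T.\ N.\ T.\ Quyen, Convergence rates for Tikhonov
regularization of coefficient identification problems in Laplace-type equations,
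{\em Inverse Problems} 26(2010), 125014.

\bibitem{HQ} M.\ Hinze and T.\ N.\ T.\ Quyen, Matrix coefficient identification in an
elliptic equation with the convex energy functional method, {\em Inverse Problems}
32(2016), 085007. Statements are numbered as in arXiv:1510.05489.

\bibitem{Hofmann} B.\ Hofmann, Approximate source conditions in Tikhonov--Phillips
regularization and consequences for inverse problems with multiplication operators,
{\em Math.\ Methods Appl.\ Sci.} 29(2006), 351--371.

\bibitem{KV} R.\ V.\ Kohn and M.\ Vogelius, Relaxation of a variational method for
impedance computed tomography, {\em Comm.\ Pure Appl.\ Math.} 40(1987), 745--777.

\bibitem{Mach} J.\ Mach, Finite element analysis of free material optimization
problem, {\em Appl.\ Math.} 49(2004), 285--307.

\bibitem{MT} F.\ Murat and L.\ Tartar, H-convergence, in {\em Topics in the
Mathematical Modelling of Composite Materials}, A.\ Cherkaev and R.\ Kohn, eds.,
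Birkh\"auser, 1997, 21--43.

\bibitem{Quyen} T.\ N.\ T.\ Quyen, Variational method for multiple parameter
identification in elliptic PDEs, arXiv:1704.00525.

\bibitem{SZ} L.\ R.\ Scott and S.\ Zhang, Finite element interpolation of nonsmooth
functions satisfying boundary conditions, {\em Math.\ Comp.} 54(1990), 483--493.

\end{thebibliography}
\end{document}
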